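# One Linear Smoother Can Be Rate-Optimal for Both Hölder Regression and the Split-Sample Regression Test Exactly When $d\ge(2+2\sqrt5)\,s$

Claude

*Autonomous unpublished manuscript*

**Abstract.** An emulator can be checked against a simulator by regressing a sample label on the data and testing whether the fit is constant. For linear smoothers, Dalmasso et al. showed that the split-sample permutation test detects a squared separation as small as the mean integrated squared error (MISE) of the regression. We determine how far this guarantee can be improved for $s$-Hölder regression functions on $[0,1]^d$, with i.i.d. balanced labels and a design density bounded above and below. For every attainable polynomial MISE rate, we find the best separation rate of any linear smoother. The bounds match up to constants, except for a logarithmic factor at no more than one MISE exponent. One linear smoother can be minimax for both regression and testing if and only if $d\ge(2+2\sqrt5)s$; for Lipschitz functions, this means $d\ge7$. The smoother that does so exploits close pairs of design points. Nonlinear estimators can be minimax for both tasks in every dimension. However, over general regression classes, the original guarantee extends to all nonlinear estimators when the MISE is $o(n^{-1/2})$, and can fail completely when it is of order $n^{-1/2}$.

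## 1 Introduction

Costly simulators are often replaced by fitted emulators, which must then be validated with few simulator runs. Dalmasso et al. [1] do this in two stages. At each parameter value, they label the draws by their source, estimate the regression of the label on the data, and use permutations to decide whether the fit is too far from a constant. They then test the resulting $p$-values for uniformity. The fitted regression serves two purposes: it supplies the test statistic, and it shows where in feature space the emulator is wrong.

Theorem 2 of [1] links these purposes. If a linear smoother has MISE $O(\delta_n)$, the test detects alternatives at squared distance $C\delta_n$. This leads to the recommendation to use the regression with the smallest MISE. Over smoothness classes, however, the best tests detect much smaller differences than any estimator can recover. How much of this gap can be closed by a fit that must remain accurate?

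In this paper, we answer this question for Hölder classes and all linear smoothers. Every accurate smoother adds noise to the test statistic, and has a limited variance budget with which to respond to fine-scale differences. Whether the budget suffices depends on the dimension. When dimension is large relative to smoothness, the hardest alternatives oscillate below the typical spacing of the data. They are then visible only through unusually close pairs of points, and a smoother can respond to these pairs cheaply. The conflict between estimation and testing disappears exactly when $d/(4s)$ reaches the golden ratio.

**Related Work.** The regression test and its MISE guarantee originate in Kim, Lee and Lei [2, Corollary 3.1]; statistics of this type go back to Härdle and Mammen [3]. The minimax exponents for estimation [4] and testing [5] are classical. Permutation tests based on U-statistics [6] and specially built classifiers [7] attain optimal testing rates, with no requirement that they estimate the regression function well. That estimation and testing need different tuning is known for particular methods, such as kernel ridge regression [8]. Jia and Polyanskiy [9] relate the sample complexities of the two tasks when separate procedures are allowed. Our question is closest to that of Bickel and Ritov [10], who ask whether one rate-optimal estimator can also give efficient plug-in estimates of functionals. Close design pairs have been used at low smoothness before, for example in variance estimation [11]. Our lower bound adapts the regularity method for polynomial threshold functions [12].

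**Novelty.** To our knowledge, the following questions have not been answered in the literature:

(i) **whether** one linear smoother can be optimal for both tasks; this holds exactly when $d\ge(2+2\sqrt5)s$ (Corollary 1);

(ii) **how much** power is available at each MISE rate; Theorems 1 and 2 give the whole curve, for every $s$ and $d$;

(iii) **when** the linearity assumption in [1, Theorem 2] can be dropped; Theorem 3 locates the boundary at MISE $n^{-1/2}$.

**Organization.** Section 2 states the results for the local test and gives examples. Section 3 applies them to the global test. Proofs are in the Appendix.

**Notation.** We write $x\lesssim y$ if $x\le Cy$ for a constant $C$ that does not depend on $n$, and $x\asymp y$ if also $y\lesssim x$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Lebesgue $L^2$ norm of a function. "With high probability" means with probability tending to one.

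## 2 Regression Error and Power of the Local Test

We use the setting of the proof of [1, Theorem 2]. The pairs $(X_i,Y_i)$, $i\le2n$, are i.i.d., and $Y_i\in\{0,1\}$ indicates an emulator draw. Let $m(x)=\mathbb P(Y=1\mid X=x)$, and let $P_X$ be the law of $X$. An estimator $\widehat m$ and the label mean $\widehat\pi_1$ are computed from the first $n$ pairs. The statistic is
$$\widehat{\mathcal T}'=\frac1n\sum_{i=n+1}^{2n}\big(\widehat m(X_i)-\widehat\pi_1\big)^2 .$$
The $p$-value $p$ comes from the full permutation distribution of the first $n$ labels. Ties are broken at random, so $p$ is uniform when $m$ is constant.

The MISE is $\mathbb E\int(\widehat m-m)^2dP_X$. A *linear smoother* has the form $\widehat m(x)=\sum_{l\le n}w_l(x)Y_l$, where the weights sum to one and may depend in any measurable way on $X_1,\dots,X_n$. We call $m$ *balanced* if $\int m\,dP_X=1/2$. Its separation from the null is $\Delta(m)=\int(2m-1)^2dP_X$, four times the quantity used in [1].

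**Assumption 1.** $P_X$ has a density on $[0,1]^d$ with values in $[1/c_X,c_X]$. For fixed $s,L>0$, the class $\mathcal M$ consists of all $m:[0,1]^d\to[0,1]$ whose partial derivatives of order $\ell=\lceil s\rceil-1$ are $(s-\ell)$-Hölder with constant $L$.

**Definition 1.** The test *detects at rate* $\rho_n$ if $p\to0$ in probability along every sequence of balanced $m_n\in\mathcal M$ with $\Delta(m_n)/\rho_n\to\infty$. It is *blind at* $\rho_n$ if there are finite families $\mathcal F_n\subset\mathcal M$ of balanced functions with $\Delta\ge\rho_n$ such that $p$ converges in law to $U(0,1)$ when $m$ is drawn uniformly from $\mathcal F_n$.

### 2.1 Guarantees and Limits for Linear Smoothers

Put
$$\kappa=\frac d{4s},\qquad a^*=\frac1{1+2\kappa}=\frac{2s}{2s+d},\qquad b^*=\frac1{1+\kappa}=\frac{4s}{4s+d}.$$
The minimax MISE has order $n^{-a^*}$, and the minimax separation among all tests has order $n^{-b^*}$. For $0<a\le a^*$, define
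$$b(a)=\min\Big\{b^*,\ \max\Big\{a^*\Big(2-\frac a{b^*}\Big),\ 1-\frac a{b^*}\Big\}\Big\}.\tag{1}$$
We always have $b(a)>a^*\ge a$. In comparison, [1, Theorem 2] gives the separation exponent $a$.

Let $\widehat m_K$ be the least squares fit by polynomials of degree at most $\ell$ on each of $K$ equal cubes. The following smoother mixes such a fit with a component of much finer resolution.

> **Algorithm 1** Two-Resolution Smoother
>
> **Input:** training sample; exponent $a$; constants $\vartheta$ (small) and $\Gamma$ (large) depending on $s,d,c_X$.
>
> 1. Set $b=b(a)$. Let $k$ and $K$ be the smallest powers of $2^d$ with $k\ge n^{2\kappa a}$ and $K\ge n^{2\kappa b}$.
> 2. If $2\kappa b<1$, set $\lambda^2=\min(1,n^{1-a}/K)$ and return $(1-\lambda)\widehat m_k+\lambda\widehat m_K$.
> 3. Otherwise, from each of the $K$ fine cubes that holds at least two training points, take the two with the smallest indices. Let $\bar Y_1,\dots,\bar Y_J$ be the label means of these pairs.
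> 4. Fix a set $\mathcal U$ that fills a fraction $\vartheta$ of each of the $k$ coarse cubes. Split it into sets $\mathcal U_1,\dots,\mathcal U_J$ of equal volume.
> 5. Set $\lambda^2=\Gamma n^{-a}$. Return $(1-\lambda)\widehat m_k+\lambda\bar Y_j$ on $\mathcal U_j$, and $\widehat m_k$ elsewhere.
>
> If a least squares fit used above fails the design check (4) in Appendix A, return $\widehat\pi_1$ instead.

**Theorem 1.** *Under Assumption 1, for $0<a\le a^*$, Algorithm 1 is a linear smoother with MISE $O(n^{-a})$ uniformly over $\mathcal M$. Its test detects at rate $n^{-b(a)}$. If $s\le1$, its weights are nonnegative for large $n$.*

**Theorem 2.** *Under Assumption 1 with $P_X$ uniform, let $0<a\le a^*$. Take any sequence of linear smoothers with MISE $O(n^{-a})$ uniformly over $\mathcal M$. Its test is blind at every $\rho_n=o(n^{-b(a)})$. In the exceptional case $b(a)=2s/d<b^*$, we require instead that $\rho_n=o(n^{-b(a)}/\log n)$.*

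**Corollary 1.** *Under Assumption 1, if $d\ge(2+2\sqrt5)s$, one linear smoother has MISE $O(n^{-a^*})$ over $\mathcal M$ and yields a test that detects at rate $n^{-b^*}$. If $d<(2+2\sqrt5)s$, no linear smoother does both, even when $P_X$ is known to be uniform.*

**Remark 1 (Informal explanation).** Up to scaling, the statistic is a quadratic form in the labels. An MISE of $\delta$ limits its trace to about $n\delta$. It also forces the smoother to reproduce about $\delta^{-2\kappa}$ independent bumps, which gives a null standard deviation of at least $\delta^{-\kappa}$. An alternative of size $\rho$ can oscillate on $K=\rho^{-2\kappa}$ cubes. It shifts the mean by at most $\rho$ times the trace times the largest number of points in a cube. Detection therefore requires
$$\rho\cdot n\delta\cdot\max(1,n/K)\gtrsim\delta^{-\kappa}.$$
The two terms in the maximum give the two sloping branches of (1). The term $1$ reflects the close pairs of a random design, and it is this term that makes simultaneous optimality possible.

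### 2.2 Nonlinear Regression Methods

Without linearity, an accurate regression can give a better test than Theorem 2 allows, or a much worse one than [1] guarantees.

**Theorem 3.**

*(a) Under Assumption 1, for each $\alpha\in(0,1)$ there is an estimator with MISE $O(n^{-a^*})$ over $\mathcal M$ whose level-$\alpha$ test has power tending to one along all balanced $m_n\in\mathcal M$ with $n^{b^*}\Delta(m_n)\to\infty$.*

*In (b) and (c), the feature space, $P_X$ and $\mathcal M$ are arbitrary.*

*(b) Suppose $\mathcal M$ contains the constant $1/2$ and $n^{-1}\le\delta_n=o(n^{-1/2})$. Every estimator with MISE $O(\delta_n)$ uniformly over $\mathcal M$ yields a test that detects at rate $\delta_n$.*

*(c) Let $m_1$ be balanced and $\{0,1\}$-valued. Any estimator can be modified so that its MISE increases by at most $Cn^{-1/2}$ at every $m$, while $p$ is exactly uniform at $m=m_1$.*

In (c), the simulator and emulator are mutually singular. The class consisting of $m_1$ and the constants can be estimated with MISE $O(1/n)$. Hence $o(n^{-1/2})$ in (b) cannot be replaced by $O(n^{-1/2})$.

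### 2.3 Examples

**Example 1 (Lipschitz functions).** For $s=1$, the exponents are as follows.

| Dimension $d$ | 4 | 5 | 6 | 7 | 10 |
|---|---|---|---|---|---|
| Guarantee of [1] at optimal MISE, $a^*$ | 1/3 | 2/7 | 1/4 | 2/9 | 1/6 |
| Best possible at optimal MISE, $b(a^*)$ | 4/9 | 19/49 | 3/8 | **4/11** | **2/7** |
| Best possible for any test, $b^*$ | 1/2 | 4/9 | 2/5 | **4/11** | **2/7** |

**Example 2 (A worse regression gives a better test).** By (1), $b(a)=b^*$ exactly when $a\le b^*\max(b^*,1-b^*)$. Take $s=1$, $d=6$ and uniform $P_X$. Every linear smoother with the optimal MISE rate $n^{-1/4}$ is blind at separation $n^{-0.39}$. Algorithm 1 with $a=6/25$ has power tending to one against the same alternatives. Thus minimizing worst-case MISE need not maximize power.

## 3 Application to the Global Test

The global test of [1] draws $B$ parameters from a reference distribution $r(\theta)$ and applies a Kolmogorov–Smirnov or Cramér–von Mises test to the local $p$-values. It inherits the lower bound when $B$ is fixed or grows slowly.

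**Corollary 2.** *Let the smoother and $\rho_n$ be as in Theorem 2, and use this smoother at every $\theta$. Let $r$ have no atoms. There are simulator–emulator pairs, depending on $n$, with $\Delta\ge\rho_n$ at every $\theta$, and numbers $\bar B_n\to\infty$, with the following property. For any $B_n\le\bar B_n$, both level-$\alpha$ global tests reject with probability tending to $\alpha$.*

This is compatible with the consistency result [1, Theorem 1], which concerns a fixed emulator.

## 4 Final Remarks

For linear smoothers on Hölder classes, the MISE guarantee can always be improved by a power of $n$, and (1) gives the limit. A logarithmic gap remains in the exceptional case of Theorem 2. Our results concern the split statistic analyzed in [1]. They do not cover its in-sample version, since the MISE does not constrain fitted values at the training points. Algorithm 1 needs to know $s$, and we make no claim about its finite-sample performance.

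---

# Appendix

Throughout, put $\mu=2m-1$, $\xi_l=2Y_l-1$ and $u_l=\mu(X_l)$ for $l\le n$. Let $S=\sum_l\xi_l$, and let $\bar\xi$ and $\bar u$ denote means. The *design* is $(X_1,\dots,X_{2n})$, and $X_i'=X_{n+i}$ are the evaluation points.

For a linear smoother, set $W_{il}=w_l(X_i')-1/n$ and $A=W^\top W$. Then $A\succeq0$, $A\mathbf1=0$, and
$$T:=4n\widehat{\mathcal T}'=\xi^\top A\xi=\operatorname{tr}A+q(\xi),\qquad q(\xi)=\xi^\top A^\circ\xi,$$
where $A^\circ$ is the off-diagonal part of $A$. A random permutation makes $\xi$ uniform on the *slice* of sign vectors with sum $S$. For balanced $m$, $S$ is a sum of i.i.d. uniform signs, so $|S|\le\sqrt n\log n$ with high probability.

Write $\delta=n^{-a}$ and $b=b(a)$. By (1), $b$ is the largest number satisfying both
$$(1+\kappa)b\le1,\tag{2}$$
$$b-(1-2\kappa b)_+\le1-(1+\kappa)a.\tag{3}$$

## A Proofs for the Upper Bound

**Lemma 1.** *Consider a sequence of balanced $m$. Suppose that $\|A\|_F=o_P(u^\top Au)$ and, with high probability, $\sum_lA_{ll}u_l^2\le\frac34u^\top Au$. Then $p\to0$ in probability, even if all ties count against rejection.*

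*Proof.* Given the design, the $\xi_l$ are independent with means $u_l$. Thus $q$ has mean $u^\top A^\circ u\ge u^\top Au/4$, and variance at most $4\|A^\circ u\|^2+2\|A\|_F^2$. Moreover,
$$\|A^\circ u\|^2\le2\|A\|_F\Big(u^\top Au+\sum_lA_{ll}u_l^2\Big)\le4\|A\|_F\,u^\top Au .$$
Hence $q\ge u^\top Au/8$ with high probability.

On the slice, let $c_j$ be the expected product of $j$ distinct coordinates. Put $\Sigma_o=\|A^\circ\|_F^2$ and $\Sigma_d=\sum_lA_{ll}^2$. Since $A\mathbf1=0$, the permutation second moment of $q$ is
$$2\Sigma_o+4c_2(\Sigma_d-\Sigma_o)+c_4\{(\operatorname{tr}A)^2+2\Sigma_o-4\Sigma_d\}.$$
Comparison with sampling with replacement gives $|c_4|\le(S/n)^4+12/n$. Also $(\operatorname{tr}A)^2\le n\|A\|_F^2$. The second moment is therefore $O(\|A\|_F^2)$ when $|S|\le\sqrt n\log n$. Markov's inequality gives $p\lesssim\|A\|_F^2/q^2\to0$. ∎

Let $\mathcal V_K$ be the space of piecewise polynomials used by $\widehat m_K$, and put $g_K=2\widehat m_K-1$. Let $\Pi_K$ be the projection of $\mathbb R^n$ onto the training values of $\mathcal V_K$, and $\Pi_0$ the projection onto constants. The design check is
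$$\frac{\|g\|^2}{2c_X}\le\frac1n\sum_{l\le n}g(X_l)^2\le2c_X\|g\|^2\quad\text{for all }g\in\mathcal V_K.\tag{4}$$

**Lemma 2.** *Let $K\le n^{1-c}$ for some $c>0$. Then (4), and its analogue for the evaluation points, fail with probability smaller than any power of $n$. On the event (4), $(\Pi_K)_{ll}\lesssim K/n$, and the conditional MISE of $\widehat m_K$ is $\lesssim K^{-1/(2\kappa)}+K/n$.*

*Proof.* On each cube, an orthonormal polynomial basis is bounded by $C\sqrt K$. Bernstein's inequality for the entries of the Gram matrices bounds the failure probability by $CKe^{-c'n/K}$. The same bound on the basis gives
$$(\Pi_K)_{ll}=\sup_{g\in\mathcal V_K}\frac{g(X_l)^2}{\sum_{i\le n}g(X_i)^2}\lesssim\frac Kn.$$
By Taylor's theorem, some $g\in\mathcal V_K$ has $\|\mu-g\|_\infty^2\lesssim K^{-1/(2\kappa)}$. By (4), $\|g_K-g\|^2\lesssim n^{-1}\|\Pi_K(\xi-g)\|^2$, where $g$ also denotes its training values. The conditional mean of the right side is $\lesssim K^{-1/(2\kappa)}+K/n$. ∎

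**Proof of Theorem 1.** Algorithm 1 takes convex combinations of linear smoothers. When $s\le1$, all of them are averages of labels. This proves the claims about the weights.

Put $\rho=n^{-b}$. Since $a\le a^*$, we have $k\lesssim n\delta$, so $\widehat m_k$ has MISE $O(\delta)$ by Lemma 2. The fallback to $\widehat\pi_1$ contributes negligibly.

For the power, take balanced $m$ with $\Delta/\rho\to\infty$. Then $n\Delta\to\infty$, and Chebyshev's inequality gives
$$\|u\|^2=n\Delta(1+o_P(1)),\qquad n\bar u^2=O_P(\Delta).$$
We work on the events of Lemma 2 and verify the conditions of Lemma 1. We use that $0\preceq A\preceq A'$ implies $\|A\|_F\le\|A'\|_F$.

**• The case $2\kappa b<1$.** The MISE is $\lesssim\delta+\lambda^2(\rho+K/n)\lesssim\delta$.

The vector $W\xi$ lists the evaluation values of $(g_k-\bar\xi)+\lambda(g_K-g_k)\in\mathcal V_K$. By (4) for both samples, $A$ lies between constant multiples of
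$$\Pi_k-\Pi_0+\lambda^2(\Pi_K-\Pi_k)$$
in the positive semidefinite order. Consequently,
$$u^\top Au\gtrsim\lambda^2\big(\|u\|^2-\|u-\Pi_Ku\|^2-n\bar u^2\big)=\lambda^2n\Delta(1+o_P(1)),$$
because $\|u-\Pi_Ku\|^2\lesssim n\rho$. Next, $A_{ll}\lesssim(k+\lambda^2K)/n=o(\lambda^2)$, since $K=o(n)$ and $k/n\lesssim\delta=o(\lambda^2)$.

Finally, $\|A\|_F\lesssim\sqrt k+\lambda^2\sqrt K$. Inequality (2) gives $\sqrt k\le\sqrt K\lesssim n\rho$, and (3) gives $\sqrt k\lesssim(n\delta/K)\,n\rho$. Hence $\|A\|_F\lesssim\lambda^2n\rho$, and Lemma 1 applies.

**• The case $2\kappa b\ge1$.** The MISE is $\lesssim\delta+\lambda^2\lesssim\delta$.

Put $J_0=n^2/K\le n$. Inequalities (2) and (3) give
$$J_0\gtrsim\rho^{-2},\qquad\sqrt k\lesssim n\delta\rho.\tag{5}$$
Each fine cube supplies a pair with probability $\asymp(n/K)^2=J_0/K$. These events are pairwise negatively correlated, because multinomial counts are negatively associated [13]. Thus $J\asymp J_0$ with high probability.

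Let $N_j$ count the evaluation points in $\mathcal U_j$. Given the training points, it is binomial with mean $\asymp\vartheta n/J$. Let $\chi$ be the indicator vector of the evaluation points in $\mathcal U$. Then
$$W=(\mathrm{Id}-\lambda\operatorname{diag}\chi)W_c+\lambda W_f-\lambda\chi\mathbf1^\top/n.\tag{6}$$
Here $W_c$ is the matrix of $\widehat m_k$, so $W_c^\top W_c\preceq C\Pi_k$. Row $i$ of $W_f$ averages pair $j$ if $X_i'\in\mathcal U_j$, and is zero if $X_i'\notin\mathcal U$.

*Step 1: the noise.* The nonzero eigenvalues of $W_f^\top W_f$ are the nonzero numbers $N_j/2$, and $\sum_jN_j^2=O_P(n^2/J_0)$. By (5) and (6),
$$\|A\|_F=O_P\big(\sqrt k+n\delta/\sqrt{J_0}+\delta\big)=O_P(n\delta\rho).$$

*Step 2: the signal in the pairs.* For a fine cube $Q$, put $M_Q=\sup_Q|\mu|$ and $o_Q=\sup_Q\mu-\inf_Q\mu$. Write $M_j,o_j$ for the cube of pair $j$.

Group the fine cubes into blocks of $\omega^d$, where $\omega$ is a power of two. On each block, $\mu$ is within $C\omega^s\sqrt\rho$ of a polynomial of degree at most $\ell$. By equivalence of norms, the squared oscillation of this polynomial on a fine cube is at most $C\omega^{-2}$ times its mean square on the block. Hence
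$$K^{-1}\sum_Qo_Q^2\lesssim\omega^{-2}\Delta+\omega^{2s}\rho .$$
This is $o(\Delta)$ if $\omega\to\infty$ slowly enough. By Markov's inequality, $\sum_jo_j^2=o_P(J_0\Delta)$, and therefore $\sum_jN_jo_j^2=o_P(n\Delta)$.

The sum $\sum_jM_j^2$ has mean $\gtrsim J_0\Delta\to\infty$, and its variance is at most its mean. It is therefore $\gtrsim J_0\Delta$ with high probability. Given such training points, $\sum_jN_jM_j^2$ is a sum of $n$ i.i.d. variables in $[0,1]$ with total mean $\gtrsim\vartheta n\Delta\to\infty$. The average $\bar u_j$ of $u$ over pair $j$ satisfies $\bar u_j^2\ge M_j^2/2-o_j^2$. Thus, with high probability,
$$Z:=\|W_fu\|^2=\sum_jN_j\bar u_j^2\ge c\,\vartheta n\Delta,\tag{7}$$
where $c>0$ depends only on $s,d,c_X$.

*Step 3: the coarse fit cannot cancel this signal.* The vector $v=W_cu$ lists the evaluation values of some $g\in\mathcal V_k$. On each coarse cube, $\sup g^2\lesssim k\int g^2$. With high probability, every coarse cube has at most $2c_X\vartheta n/k$ evaluation points in $\mathcal U$. Hence $\sum_i\chi_iv_i^2\le C\vartheta\|v\|^2$. Fix $\vartheta$ so that $C\vartheta\le1/10$.

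Applying $(x+y)^2\ge0.9y^2-9x^2$ to the coordinates in $\mathcal U$ gives
$$\|(\mathrm{Id}-\lambda\operatorname{diag}\chi)v+\lambda W_fu\|^2\ge0.9\lambda^2Z.$$
The last term of (6), applied to $u$, has norm at most $\lambda\sqrt n|\bar u|=o_P(\lambda\sqrt Z)$. So $u^\top Au\ge0.89\lambda^2Z\gtrsim n\delta\Delta$ with high probability.

*Step 4: the diagonal.* We have $\sum_lA_{ll}u_l^2=\|W\operatorname{diag}u\|_F^2$. Bound the three terms of (6) separately in this norm.

- The first has squared norm $\lesssim(k/n)\|u\|^2\lesssim n\delta\Delta$. By (7), this is at most $\lambda^2Z/400$ once $\Gamma$ is large enough.
- The second has squared norm at most $\lambda^2\sum_jN_j(\bar u_j^2/2+o_j^2/8)=\lambda^2Z(1/2+o_P(1))$.
- The third has squared norm at most $\lambda^2\|u\|^2/n=o_P(\lambda^2Z)$.

By the triangle inequality, $\sum_lA_{ll}u_l^2\le0.6\lambda^2Z\le\frac34u^\top Au$ with high probability. Together with Steps 1 and 3, this allows us to apply Lemma 1. ∎

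## B Proofs for the Lower Bound

An arbitrary smoother need not give an asymptotically normal statistic, so comparing means and variances is not enough. We use two published results for a multilinear polynomial $Q$ of degree at most two and variance one. The *influence* of a variable is the sum of the squared coefficients of the monomials containing it.

- If all influences are at most $\tau$, the distribution functions of $Q$ under independent uniform signs and under independent standard Gaussians differ by $O(\tau^{1/16})$ [14, Theorem 2.1].
- Under independent standard Gaussians, $\sup_t\mathbb P(|Q-t|\le y)\le C\sqrt y$ [15, Theorem 8].

Put $h=\lceil\log^3n\rceil$.

**Lemma 3.** *Let $A\succeq0$ be a sequence of deterministic $n\times n$ matrices with $A\mathbf1=0$. Suppose that, for some $V=V_n>0$ and fixed $c>0$,*
$$\sum_{i,l\notin H,\ i\ne l}A_{il}^2\ge V\quad\text{whenever }|H|\le h,\tag{8}$$
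*and $\operatorname{tr}A\le n^{1/2-c}\sqrt V$. Let $F$ be the distribution function of $q(\xi)$ for uniform $\xi\in\{\pm1\}^n$. Then the largest jump of $F$ tends to zero. Moreover, the distribution function of $q(\xi')$ is uniformly within $o(1)$ of $F$ in both of the following cases.*

*(i) Given a random $u\in[-\gamma,\gamma]^n$, the signs $\xi_i'$ are independent with means $u_i$. Here $\gamma\le n^{-c}$, $\mathbb Euu^\top\preceq\nu\,\mathrm{Id}$, and $\nu\operatorname{tr}A=o(\sqrt V)$.*

*(ii) $\xi'$ is uniform on a nonempty slice with sum $z$, where $|z|\le\sqrt n\log n$. The bound is uniform in $z$.*

*Proof.* **• Removing influential labels.** Reveal coordinates of the uniform vector $\xi$ one at a time. If $H$ is the revealed set, put, for $i\notin H$,
$$\partial_iq=2(A^\circ\xi)_i,\qquad I_i=\mathbb E[(\partial_iq)^2\mid\xi_H],\qquad I=\sum_{i\notin H}I_i .$$
Let $\tau=1/\log n$. Stop if $\max_iI_i\le\tau I$, or if $|H|=h$. Otherwise, reveal a coordinate with the largest $I_i$.

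Each $I_i$ is a conditional expectation. So each step multiplies the conditional mean of $I$ by at most $1-\tau$. Initially $I\le4(\operatorname{tr}A)^2\le4nV$, and (8) gives $I\ge4V$ throughout. Thus $h$ steps occur with probability at most $n(1-\tau)^h\to0$.

From now on, $H$ and $I$ have their terminal values. Given the revealed signs, the remaining signs are uniform, and $q$ equals
$$Q(x)=\text{const}+\beta^\top x+x^\top Gx,$$
where $G$ is the restriction of $A^\circ$ to $H^c$. We have $I=\|\beta\|^2+4\|G\|_F^2$. The variance of $Q$ lies in $[I/2,I]$, and its influences are the $I_i$. The two cited results give
$$\sup_t\mathbb P\big(|q(\xi)-t|\le y_n\sqrt I\big)\to0\quad\text{whenever }y_n\to0 .$$
This proves the claim about jumps. It also reduces (i) and (ii) to finding couplings with
$$q(\xi')-q(\xi)=o_P(\sqrt I).\tag{9}$$

**• Case (i).** Take $u$ independent of $\xi$. Independently for each $i$, put $\xi_i'=\operatorname{sign}(u_i)$ with probability $|u_i|$, and $\xi_i'=\xi_i$ otherwise. Then $\xi'_H=\xi_H$ except with probability at most $h\gamma\to0$.

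Restrict all vectors to $H^c$, and put $\eta=\xi'-u$ and $e=\eta-\xi$. Given $u$ and the revealed signs, the pairs $(e_i,\eta_i)$ are independent and centered, with $\mathbb Ee_i^2\le2\gamma$ and $\mathbb E\eta_i^2\le1$. Now
$$Q(\xi')-Q(\xi)=\beta^\top u+\beta^\top e+2u^\top G\eta+e^\top G(\eta+\xi)+u^\top Gu .$$
Given the revealed signs, the first four terms have second moments at most $\nu\|\beta\|^2$, $2\gamma\|\beta\|^2$, $4\nu\|G\|_F^2$ and $16\gamma\|G\|_F^2$. All are $o(I)$, since $\operatorname{tr}A\ge\sqrt V$ implies $\nu\to0$. For the last term, $A\succeq0$ gives
$$\mathbb E|u^\top Gu|\le\mathbb E\Big[u^\top A_{H^cH^c}u+\sum_{i\notin H}A_{ii}u_i^2\Big]\le2\nu\operatorname{tr}A=o(\sqrt V).$$
This proves (9).

**• Case (ii).** Let $S=\sum_i\xi_i$, and let $P$ be the set of coordinates with the sign of $S-z$. Flip a uniformly chosen subset $R\subset P$ of size $|S-z|/2$; if $S=z$, flip nothing. By symmetry, the resulting $\xi'$ is uniform on the slice, and
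$$q(\xi')-q(\xi)=\pm2\sum_{i\in R}\partial_iq+4\,\mathbf1_R^\top A^\circ\mathbf1_R .$$
With high probability, $|S|\le\sqrt n\log n$ and $R\cap H=\emptyset$. Condition on such a $\xi$ and on this disjointness. Then $R$ is a uniform subset of $P'=P\setminus H$, with sampling fraction $\varpi\lesssim\log n/\sqrt n$.

Put $T_+=T+h\operatorname{tr}A$. Since $\mathbb ET=\operatorname{tr}A$, we have $T_+=O_P(h\operatorname{tr}A)$. From $\mathbf1_P=(\mathbf1\pm\xi)/2$ and $A\mathbf1=0$, we get $\mathbf1_P^\top A\mathbf1_P=T/4$. Hence $\mathbf1_{P'}^\top A\mathbf1_{P'}\le2T_+$. By Cauchy–Schwarz,
$$\Big|\sum_{i\in P'}\partial_iq\Big|\le2\sqrt{2T_+T}+2\operatorname{tr}A\le5T_+ .$$
Thus $\sum_{i\in R}\partial_iq$ has conditional mean at most $5\varpi T_+$ in absolute value. Its conditional variance is at most $\varpi\sum_{i\notin H}(\partial_iq)^2=O_P(\varpi I)$. For the quadratic term,
$$\mathbb E_R|\mathbf1_R^\top A^\circ\mathbf1_R|\le\mathbb E_R\mathbf1_R^\top A\mathbf1_R+\varpi\operatorname{tr}A\le\varpi\big(\mathbf1_{P'}^\top A\mathbf1_{P'}+2\operatorname{tr}A\big)\le4\varpi T_+ .$$
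The total change is $O_P(\varpi h\operatorname{tr}A+\sqrt{\varpi I})$. The assumed bound on the trace gives (9), uniformly in $z$. ∎

We next construct the alternatives. Fix a smooth nonzero $\psi$ with compact support in $(0,1)^d$, with $|\psi|\le1$ and $\int\psi=0$. For a partition into $K$ equal cubes, let $\psi_j$ be its translated and dilated copy on cube $j$. Put
$$\mu_\sigma=\gamma\sum_{j\le K}\sigma_j\psi_j,\qquad\gamma=c_0K^{-1/(4\kappa)},\qquad\sigma\in\{\pm1\}^K.\tag{10}$$
For small enough $c_0$, each $(1+\mu_\sigma)/2$ belongs to $\mathcal M$. Under uniform $P_X$, it is balanced with $\Delta=\gamma^2\|\psi\|^2$. The largest number $N$ of training points in a cube satisfies the union bound
$$\mathbb P(N\ge t)\le K\big(en/(Kt)\big)^t\quad\text{for integers }t\ge1.\tag{11}$$

**Lemma 4.** *Under the assumptions of Theorem 2, let $\Lambda\to\infty$ with $\Lambda=n^{o(1)}$. With high probability, $\operatorname{tr}A\le\Lambda n\delta$ and (8) holds with $V=c(\Lambda\delta)^{-2\kappa}$, for a constant $c>0$.*

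*Proof.* At $m\equiv1/2$, the MISE equals $\frac14\mathbb E\int\sum_lw_l^2$. Since $\sum_l(w_l-1/n)^2\le\sum_lw_l^2$, we get $\mathbb E\operatorname{tr}A\lesssim n\delta$. Markov's inequality proves the first claim.

Use (10) with $k\asymp(\Lambda\delta)^{-2\kappa}$ cubes, so that the squared amplitude is $\asymp\Lambda\delta$. Let $\Phi$ and $\Phi'$ be the $n\times k$ matrices of values of the $\psi_j$ at the training and evaluation points. Let $\widetilde W_{il}=w_l(X_i')$. The MISE bounds the squared bias given the design. Averaging this bound over $\sigma$ yields
$$\mathbb E\|\widetilde W\Phi-\Phi'\|_F^2\lesssim n/\Lambda=o(n).$$
Also, $\|\Phi'\|_F^2=n\|\psi\|^2(1+o_P(1))$ and $\mathbb E\|(\widetilde W-W)\Phi\|_F^2=\|\psi\|^2$. Hence $\|W\Phi\|_F^2\gtrsim n$ with high probability.

Let $\Phi_H$ be $\Phi$ with the rows in $H$ set to zero. For every $|H|\le h$,
$$\|W(\Phi-\Phi_H)\|_F^2\le h\operatorname{tr}A=o(n).$$
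Therefore $\sum_{i,l}A_{il}(\Phi_H\Phi_H^\top)_{il}=\|W\Phi_H\|_F^2\gtrsim n$. The entries of $\Phi_H\Phi_H^\top$ are at most one in absolute value, so the diagonal contributes at most $\operatorname{tr}A=o(n)$.

An off-diagonal entry vanishes unless $i,l\notin H$ and the two points share a cube. Since $k\lesssim n^{1-a}$, (11) shows that there are $O(n^2/k)$ such pairs with high probability. Cauchy–Schwarz bounds the sum in (8) from below by a constant times $n^2/(n^2/k)=k$. ∎

**Proof of Theorem 2.** Write $\rho_n=\varepsilon_nn^{-b}$. Enlarging $\rho_n$ if necessary, assume $\varepsilon_n\ge(\log n)^{-2}$. Let $\mathcal F_n$ be the family given by (10), with the largest $K$ for which $\Delta\ge\rho_n$. Then $\gamma^2\asymp\rho_n$ and $K\asymp\rho_n^{-2\kappa}$.

**• The case $b=b^*$.** This is Ingster's argument [5]. The likelihood ratio of the mixture to $m\equiv1/2$ has second moment
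$$\mathbb E_{\sigma,\sigma'}\Big(1+\int\mu_\sigma\mu_{\sigma'}\Big)^{2n}\le\exp(2n^2\gamma^4/K)=\exp\big(O(\varepsilon_n^{2+2\kappa})\big)\to1 .$$
The total variation distance between the two laws tends to zero, so $p$ is asymptotically uniform.

**• The case $b<b^*$.** Now (3) is an equality. Its left side, which we call $\zeta$, equals $\min\{b,(1+2\kappa)b-1\}$. Averaging the two entries gives $\zeta\le(1+\kappa)b-1/2<1/2$.

Choose $\Lambda\to\infty$ so slowly that $\Lambda^{1+\kappa}\varepsilon_n\to0$. In the exceptional case $2\kappa b=1$, require $\Lambda^{1+\kappa}\varepsilon_n\log n\to0$. Lemma 4 gives, with high probability,
$$\operatorname{tr}A/\sqrt V\lesssim\Lambda^{1+\kappa}n^{1-(1+\kappa)a}=\Lambda^{1+\kappa}n^{\zeta}\le n^{1/2-c}$$
for some $c>0$.

Eventually $K\ge n^{2\kappa b}$. By (11), with high probability, $N\lesssim n^{(1-2\kappa b)_+}$ if $2\kappa b\ne1$, and $N\lesssim\log n$ if $2\kappa b=1$. Given the design, the random signs $\sigma$ satisfy $\mathbb E_\sigma uu^\top\preceq\gamma^2N\,\mathrm{Id}$. By the definition of $\zeta$,
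$$\gamma^2N\operatorname{tr}A/\sqrt V\lesssim\varepsilon_n\Lambda^{1+\kappa},$$
with an extra factor $\log n$ in the exceptional case. This tends to zero.

Lemma 3, with $\nu=\gamma^2N$, therefore applies along every sequence of designs satisfying these bounds. Its conclusions hold uniformly over such designs. Part (ii) and the bound on jumps give $p=1-F(q)+o_P(1)$, because $|S|\le\sqrt n\log n$ with high probability. Part (i) and the bound on jumps show that $F(q)$ is asymptotically uniform under the mixture. ∎

**Proof of Corollary 1.** We have $a^*(2-a^*/b^*)=b^*-(b^*-a^*)^2/b^*<b^*$. So $b(a^*)=b^*$ exactly when $1-a^*/b^*\ge b^*$, that is,
$$\frac\kappa{1+2\kappa}\ge\frac1{1+\kappa}\iff\kappa^2-\kappa-1\ge0\iff\kappa\ge\frac{1+\sqrt5}2 .$$
In this case, apply Theorem 1. Otherwise, apply Theorem 2 with $\rho_n=n^{-b'}$ for some $b(a^*)<b'<b^*$. ∎

**Proof of Corollary 2.** Partition the parameter space into sets of equal $r$-mass, one for each $m\in\mathcal F_n$. On the set for $m$, let the simulator and emulator have densities $2(1-m)$ and $2m$. The local $p$-values are then i.i.d. By Theorem 2, their distribution function is uniformly within some $\epsilon_n\to0$ of the uniform one.

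By quantile coupling, they differ by at most $\epsilon_n$ from i.i.d. uniform variables. The Kolmogorov–Smirnov distance and the square root of the Cramér–von Mises distance each change by at most $\epsilon_n$ under this coupling. After multiplication by $\sqrt B$, both have continuous null laws, for fixed $B$ and in the limit $B\to\infty$. Any $\bar B_n\to\infty$ with $\bar B_n\epsilon_n^2\to0$ therefore works. ∎

## C Proofs for Nonlinear Regression Methods

**Proof of Theorem 3.**

**• Part (a).** We correct a good estimator by an amount comparable to its error, in the spirit of [10]. Choose $a$ with $b(a)=b^*$. Split the training sample in two, and run the test of Theorem 1 on it at level $\alpha/2$, with ties counting against rejection. Let $\phi\in\{0,1\}$ be its decision. Then $\phi=1$ with high probability under the stated alternatives. Under a random permutation of all training labels, $\phi=1$ with probability at most $\alpha/2$.

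Now put $\delta=n^{-a^*}$, take $k\asymp\delta^{-2\kappa}$ cubes, and define, for a constant $\Gamma\ge4$,
$$2\widehat m-1=g_k+\Gamma\sqrt\delta\;\phi\;\mathbb I\{\|g_k-\bar\xi\|^2\le\Gamma\delta\},$$
with the same fallback as in Algorithm 1. The MISE is $O(\delta)$.

If $\phi=1$, the function $2\widehat m-1-\bar\xi\in\mathcal V_k$ has squared norm at least $\Gamma\delta$. By Lemma 2, $T\ge\Gamma n\delta/(2c_X)$ with high probability. For permutations with $\phi=0$, the statistic is $\|W_c\xi\|^2$. This quantity has permutation mean at most $2\operatorname{tr}(W_c^\top W_c)\lesssim k\lesssim n\delta$, since $c_2\ge-1/(n-1)$. Thus $p\le\alpha/2+C/\Gamma$ with high probability. Take $\Gamma$ large.

**• Part (b).** Let $m$ be balanced with $\Delta/\delta_n\to\infty$. The MISE bound and the triangle inequality give $4\widehat{\mathcal T}'\ge\Delta(1-o_P(1))$. Let $\mathcal R$ be the permutation mean of $n^{-1}\sum_i(2\widehat m(X_i')-1)^2$. It is a function of the design and $S$. At $m\equiv1/2$, its expectation is $O(\delta_n)$.

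As in contiguity arguments for permutation tests [16], we compare with this null law. The likelihood ratio of the design and $S$ is
$$\mathrm{LR}=\mathbb P_m(S\mid\text{design})/\mathbb P_{1/2}(S).$$
The marginal law of $S$ is the same under both models, so $1/\mathbb P_{1/2}(S)=O_P(\sqrt n)$. Hence $\mathrm{LR}=O_P(\sqrt n)$ always.

If $\Delta\le1/2$, the conditional variance of $S$ is at least $n/4$ with high probability. Point probabilities of a sum of independent Bernoulli variables are at most a constant divided by its standard deviation. In that case, $\mathrm{LR}=O_P(1)$.

For all $t,M>0$, we have $\mathbb P_m(\mathcal R>t,\ \mathrm{LR}\le M)\lesssim M\delta_n/t$. Therefore $\mathcal R=O_P(\delta_n)$ when $\Delta\le1/2$, and $\mathcal R=O_P(\sqrt n\,\delta_n)=o_P(1)$ when $\Delta>1/2$. In both cases, $\mathcal R=o_P(\Delta)$. The permutation mean of $4\widehat{\mathcal T}'$ is at most $2\mathcal R+2\bar\xi^2=o_P(\Delta)$. Markov's inequality gives $p\to0$.

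**• Part (c).** Output $m_1$ if $\sum_{l\le n}Y_l=\sum_{l\le n}m_1(X_l)$, and output the original estimator otherwise. At $m=m_1$, the equality holds for every permutation. All permuted statistics then coincide, so $p$ is uniform.

For general $m$, put $\beta=\mathbb P(Y\ne m_1(X))\ge\int(m-m_1)^2dP_X$. If $\beta=0$, the modification adds no error. Otherwise, let $N\sim\mathrm{Bin}(n,\beta)$ count the nonzero differences $Y_l-m_1(X_l)$. Given $N$, these are i.i.d. signs, which sum to zero with probability at most $C/\sqrt{N+1}$. Since $\mathbb E(N+1)^{-1}\le1/(n\beta)$, the equality has probability at most $C/\sqrt{n\beta}$. The MISE increases by at most $C\beta/\sqrt{n\beta}\le Cn^{-1/2}$. ∎
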